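# On Delay Spread and Spectrum Orthogonalization in the Multi-carrier Energy Efficiency Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-carrier energy efficiency game, selfish users tend to settle on different carriers. Known bounds on the probability that they fail to do so assume independent carriers. We ask which multipath channels allow such a failure, and how often. We consider pure strategies, unconstrained powers and an OFDM channel with $L$ taps, all of whose $K$ carriers are usable. Let $\gamma^*$ be the energy-optimal SINR.

If $K=m(L-1)\ge3$ for an integer $m\ge2$, we prove that two users have an orthogonal Nash equilibrium on *every* channel realization if and only if $\sqrt{1+\gamma^*}\ge1+(L-1)\tan\frac{\pi}{K}\tan\frac{\pi}{2m}$. For all $2\le L\le K$, we determine the largest number of users with this guarantee, up to an additive constant that depends only on $\gamma^*$.

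For two users, independent Rayleigh taps and any fixed bounded delay profile, we find the exact exponent with which the failure probability decays in $K$. This covers both the simultaneous-move and the Stackelberg game, apart from one critical parameter value. The exponent is never smaller than for independent carriers. Yet independence is not the worst case: for sufficiently large $\gamma^*$ and suitable $K$, a sparse profile makes failure more likely by a factor that is superexponential in $\gamma^*$.

## I. Introduction

Battery life and the cost of energy have made the number of bits delivered per Joule a central design criterion for wireless networks [1]. A terminal that maximizes this criterion over several carriers concentrates its power on the best one [2]. If all terminals end up on different carriers, the network is free of interference without any scheduler. This outcome is called *spectrum orthogonalization*.

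Haddad, Wiecek, Habachi and Hayel [3] solved the two-user hierarchical version of this game. They bounded the probability of no orthogonalization for i.i.d. Rayleigh carriers. They also stated, with the support of simulations, that positive correlation across carriers makes this probability smaller.

In an OFDM system, the carrier gains come from the Fourier transform of an impulse response that is usually much shorter than the symbol. They are therefore far from independent. This raises a question: which multipath channels allow orthogonalization to fail, and how often does it fail on them?

### Contributions

We first show that a short delay spread makes failure impossible. For two users, we give the exact threshold whenever $L-1$ divides $K\ge3$. For the efficiency function simulated in [3], it follows that orthogonalization never fails if $K\ge6$ is even and $L\le K/2+1$. For general $K$ and $L$, we locate the largest number of users who are always orthogonalized in an interval of length $1+\sqrt{1+\gamma^*}$. These results require no fading model and allow any dependence between users.

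We then consider two users under Rayleigh fading with a fixed bounded delay profile. We express the decay exponent of the failure probability, outside one critical value, as a convex program. In the simultaneous-move game, correlation leaves the exponent unchanged until the correlation coefficient of two gains exceeds $1/(1+\gamma^*)$. Beyond that point it strictly increases the exponent.

Finally, we show that positive correlation can hurt, even with independent taps, when $\gamma^*$ is large. Our example is the worst possible up to a factor of order $\log\log\gamma^*$ in the logarithm of the simultaneous-move failure probability.

### Related Literature and Novelty of the Work

The multi-carrier game is due to Meshkati *et al.* [2], and hierarchy was brought into the single-carrier game by Lasaulce *et al.* [4]. The closest works to ours are [3] and its sequel [5]. The latter studies a greedy allocation for many users, in a model where only higher levels of the hierarchy interfere. It shows that this allocation is an equilibrium when each user obtains more than a fraction $1/(1+\gamma^*)$ of his best gain. Our reduction of the game to ratios of gains (Props. 1–3) adapts these works. What is new is the analysis of those ratios for multipath channels (Props. 4–8). Frequency selectivity has been studied for centralized scheduling, e.g., in [6], but we know of no such analysis for this game.

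Several tools come from elsewhere.

- Bounding a polynomial by its values on a whole grid [7] and recovering a missing sample [8] are established problems. We need to bound the largest sample by the $N$-th largest. For $N=2$ we use an interpolation identity in the manner of M. Riesz's proof of Bernstein's inequality. For general $N$ we combine the sharp Remez inequality of Tikhonov and Yuditskii [9], the Bernstein–Szegő inequality [10] and Dolph's antenna pattern [11].
- Describing a rare Gaussian event by a shift of least energy, and passing to the dual problem, is a standard method; see, e.g., [12].
- The use of Singer's difference sets [13] to obtain weakly correlated Fourier vectors is taken from [14].

Sec. II describes the model and Sec. III the two games. Sec. IV treats guaranteed orthogonalization, and Sec. V treats Rayleigh fading. Sec. VI evaluates the formulas and Sec. VII concludes. Proofs are in the Appendix.

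## II. Energy Efficient Network Model with Multipath

There are $N$ users and $K\ge N$ carriers, indexed modulo $K$. User $n$ has a nonzero impulse response $(h_{n,0},\dots,h_{n,L-1})\in\mathbb C^L$, where $L\le K$. We call it an *$L$-tap channel*. His gain on carrier $k$ is

$$g_n^k=|z_n^k|^2,\qquad z_n^k=\sum_{l=0}^{L-1}h_{n,l}\,e^{-2\pi ikl/K}.\tag{1}$$

All $K$ carriers are usable, so there is no guard band. User $n$ chooses powers $p_n^k\ge0$, with no upper limit. With noise variance $\sigma^2$, his signal-to-interference-plus-noise ratio (SINR) on carrier $k$ is

$$\gamma_n^k=\hat g_n^kp_n^k,\qquad \hat g_n^k=\frac{g_n^k}{\sigma^2+\sum_{n'\ne n}g_{n'}^kp_{n'}^k}.$$

We call $\hat g_n^k$ the *effective gain*. As in [2], [3], the utility of user $n$ at rate $R_n>0$ is

$$u_n=R_n\frac{\sum_kf(\gamma_n^k)}{\sum_kp_n^k},\tag{2}$$

and it is zero if he is silent.

The efficiency function $f$ is continuous, increasing, bounded and sigmoidal, with $f(0)=0$. We use its shape only through the following property: $\eta(x)=f(x)/x$ increases strictly on $(0,\gamma^*]$ and decreases strictly to $0$ on $[\gamma^*,\infty)$.

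An allocation is *orthogonal* if no two users are active on the same carrier. Carrier $k$ is *$t$-dominant* for user $n$ if $g_n^k>t\,g_n^j$ for all $j\ne k$. Logarithms are natural unless a base is shown.

## III. The Game Theoretic Formulation

All gains are common knowledge, and all strategies are pure.

### A. The simultaneous-move game

A Nash equilibrium is an allocation in which every user's power vector is a best response to the others. By (2), $u_n/R_n$ is a weighted mean of the numbers $\hat g_n^k\eta(\gamma_n^k)$ over the carriers where user $n$ is active. This gives the following known fact.

**Proposition 1** (from [2]). *A power vector is a best response if and only if it is nonzero, uses only carriers of maximal effective gain, and has SINR $\gamma^*$ on each of them.*

If $\gamma^*\ge1$, every Nash equilibrium is orthogonal. Indeed, each of two users on the same carrier would have to be received more strongly than the other.

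### B. The hierarchical game

Here the users move in the order $1,\dots,N$, each observing the earlier moves. A *Stackelberg equilibrium* is a subgame-perfect equilibrium of this game. For $N=2$ this is the notion used in [3]. Define

$$v=\sup_{y>0}\frac1y\,f\Big(\frac{y}{1+\gamma^*(1+y)}\Big),\qquad t_1=\frac{\eta(\gamma^*)}{v},\qquad t_2=1+\Gamma,$$

where $\Gamma>\gamma^*$ solves $\eta(\Gamma)=v$. Since $0<v\le\eta(\gamma^*)/(1+\gamma^*)$, both $t_1$ and $t_2$ are well defined and at least $1+\gamma^*$. We shall use the two-user analysis of [2], [3] in the following form.

**Proposition 2.** *Let $N=2$.*

1. *There is no orthogonal Nash equilibrium if and only if some carrier is $(1+\gamma^*)$-dominant for both users.*
2. *There is no orthogonal Stackelberg equilibrium if and only if some carrier is $t_1$-dominant for user 1 and $t_2$-dominant for user 2.*

## IV. Characterization of Guaranteed Orthogonalization

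Order the gains of a channel as $g^{(1)}\ge\dots\ge g^{(K)}$, and put

$$\Delta_N(K,L)=\sup\frac{g^{(1)}}{g^{(N)}}\in[1,\infty],$$

where the supremum is over all $L$-tap channels. In the *greedy allocation* of [5], each user in turn takes his best free carrier and transmits there with SINR $\gamma^*$.

**Proposition 3.** *Let $2\le N\le K$.*

1. *An orthogonal Nash equilibrium exists for every choice of $L$-tap channels if and only if $\Delta_N(K,L)\le1+\gamma^*$. In that case the greedy allocation is such an equilibrium. It gives each user at least a fraction $1/\Delta_N(K,L)$ of the utility he would have alone.*
2. *If $\Delta_N(K,L)<1+\gamma^*$ and no user has two equal gains, then every Stackelberg equilibrium produces the greedy allocation.*

*Remark 1.* When $\Delta_N(K,L)>1+\gamma^*$, the proof gives a nonempty open set of channels without an orthogonal Nash equilibrium. Hence, if the taps have a positive joint density, the same condition is also necessary for orthogonalization with probability one.

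It remains to compute $\Delta_N$. We begin with two users.

**Proposition 4.** *Let $K=m(L-1)\ge3$ for an integer $m\ge2$. Then*

$$\Delta_2(K,L)=\Big(1+(L-1)\tan\frac\pi K\,\tan\frac\pi{2m}\Big)^2.\tag{3}$$

*Consequently, two users have an orthogonal Nash equilibrium on all $L$-tap channels if and only if (3) is at most $1+\gamma^*$. They have an orthogonal Stackelberg equilibrium on all such channels if and only if (3) is at most $\max\{t_1,t_2\}$.*

In words, a short impulse response cannot lift one carrier far above all the others. Even when it fills half of the symbol ($m=2$), the largest possible ratio tends to $(1+\pi/2)^2\approx6.61$ as $K$ grows.

When $\Delta_2\le1+\gamma^*$, the algorithm in [3, Prop. 3] never goes beyond its first step, and the leader never spends extra power to repel the follower. Each user then has spectral efficiency $\log_2(1+\gamma^*)$ on every realization. The bound in [3] reaches this value only as $K\to\infty$.

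For more users, let $N^*(K,L)$ be the largest $N\le K$ with $\Delta_N(K,L)\le1+\gamma^*$. Since $\Delta_N$ is nondecreasing in $N$, the guarantee of Prop. 3 holds exactly for $N\le N^*(K,L)$.

**Proposition 5.** *Let $2\le L\le K$, $\tau=\sqrt{1+\gamma^*}$, and*

$$\nu=\frac{2K}\pi\arccos\Big(\operatorname{sech}\frac{\operatorname{arccosh}\tau}{L-1}\Big).$$

*Then $\nu-\tau<N^*(K,L)\le\nu+1$.*

For fixed $\gamma^*$,

$$\nu=\frac{2\operatorname{arccosh}\tau}{\pi}\cdot\frac K{L-1}\,\big(1+O(L^{-2})\big).$$

The number of users who are always orthogonalized is thus governed by $K/(L-1)$, the number of carriers in one coherence bandwidth. Widening the band at a fixed carrier spacing and a fixed physical delay spread leaves it essentially unchanged.

## V. Performance Evaluation under Rayleigh Fading

In this section $N=2$. The taps $h_0,\dots,h_{K-1}$ of a user are independent centered circular Gaussian variables, with variances $\lambda_l\ge0$ summing to $1$. The vector $\lambda$ is the *delay profile*.

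Let $Q_K(t)$ be the probability that carrier $0$ is $t$-dominant. The law of the gains is invariant under cyclic shifts. By Prop. 2, for independent users with the same profile, the probabilities that no orthogonal Nash or Stackelberg equilibrium exists are

$$P_{\rm NE}=K\,Q_K(1+\gamma^*)^2,\qquad P_{\rm SE}=K\,Q_K(t_1)\,Q_K(t_2).\tag{4}$$

If the users have identical channels, these probabilities are $KQ_K(1+\gamma^*)$ and $KQ_K(\max\{t_1,t_2\})$ instead.

The flat profile $\lambda_l=1/K$ gives i.i.d. carriers, for which [3]

$$Q_K^{\rm iid}(t)=\prod_{j=1}^{K-1}\frac{j}{j+t}=K^{-t+o(1)}.\tag{5}$$

*Remark 2.* With $Q=Q_K^{\rm iid}(1+\gamma^*)$, the expression in [3, Prop. 6] is $Q\big(\frac{K-1}K+Q\big)$. It is described there as the exact value of $P_{\rm NE}$. Since $Q<1/K$, formula (4) shows that it is a strict upper bound.

### A. Bounded delay profiles

Fix a bounded probability density $S$ on $[0,1]$, and let $\lambda_l=\int_{l/K}^{(l+1)/K}S$. Put $\chi_j(x)=e^{-2\pi ijx}$ and $\rho_j=\int_0^1\chi_jS$. As $K\to\infty$, the correlation coefficient of two gains that are $j$ carriers apart tends to $|\rho_j|^2$. Define

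$$\Psi(t)=\sup_b\frac{\big(\sqrt t-\sum_{j\ne0}|b_j|\big)_+^2}{\int_0^1\big|\sum_jb_j\chi_j\big|^2S},\tag{6}$$

where $b$ ranges over the finitely supported complex sequences on $\mathbb Z$ with $b_0=1$. Let $t_{\max}=\sup\{t:\Psi(t)<\infty\}$.

**Proposition 6.** *For every bounded density $S$ and every $t>1$ with $t\ne t_{\max}$,*

$$\lim_{K\to\infty}\frac{\log Q_K(t)}{\log K}=-\Psi(t).$$

*Hence, for independent users, and provided the arguments of $\Psi$ differ from $t_{\max}$,*

$$P_{\rm NE}=K^{1-2\Psi(1+\gamma^*)+o(1)},\qquad P_{\rm SE}=K^{1-\Psi(t_1)-\Psi(t_2)+o(1)}.$$

*An infinite value of $\Psi$ means decay faster than every power of $K$.*

The exponent has a simple meaning. The strongest ordinary carrier has gain about $\log K$, so a dominant carrier must reach $t\log K$. It must also do so without lifting its neighbors above $\log K$. The least energy of such a spike, measured against the tap variances, is about $\Psi(t)\log K$.

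**Proposition 7.** *For every bounded density $S$ and every $t>1$, we have $\Psi(t)\ge t$. Equality holds if and only if $|\rho_j|^2\le1/t$ for all $j\ne0$. For the exponential model $\rho_j=r^{|j|}$ with $0\le r<1$,*

$$\Psi(t)=t+\frac{2(r\sqrt t-1)_+^2}{1-r^2}.\tag{7}$$

For bounded profiles, this proves the statement of [3] about correlation at the level of exponents. It also shows that weak correlation does not change the exponent at all.

*Remark 3.* If $S$ vanishes outside $[0,1/m]$ for an integer $m\ge2$, then Props. 4 and 6 give $t_{\max}\le\big(1+\frac\pi m\tan\frac\pi{2m}\big)^2$.

### B. Sparse delay profiles

For arbitrary correlation matrices, the statement of [3] is easily seen to fail. Let $K-1\ge2$ carriers be identical, and let the last one be independent of them. Then $P_{\rm NE}=(2+\gamma^*)^{-2}$ for every $K$. That example needs correlated taps. The next proposition shows that the statement can also fail with independent taps.

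**Proposition 8.** *Let $t\ge3$, let $q\in[4t,8t]$ be a power of two, and let $K=q^2+q+1$.*

1. *The flat profile has $Q_K^{\rm iid}(t)\le(8t)^{-t}$.*
2. *There is a profile with $q+1$ equal taps under which any two gains have correlation coefficient $q/(q+1)^2>0$, and*
$$Q_K(t)\ge\tfrac12\big(1+2\log(2K)\big)^{-8t}=e^{-O(t\log\log t)}.$$
3. *Every profile has $Q_K(t)\le2^{-t}$.*

Take $t=1+\gamma^*$ in the simultaneous-move game, and $t=\max\{t_1,t_2\}$ in the hierarchical game. In either case, (4) shows that the sparse profile multiplies the failure probability by at least $Q_K(t)^2/Q_K^{\rm iid}(t)$. This factor is at least $t^{(1-o(1))t}$ as $t\to\infty$. For large $\gamma^*$, the resulting $P_{\rm NE}$ also exceeds the bound in Remark 2.

Part 3 shows that no profile is much worse than this one. The example needs parameters far outside the practical range. Its role is to show that i.i.d. carriers cannot be assumed to be the worst case.

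## VI. Numerical Results

The values below are evaluations of the formulas above. As in [3], we take $f(x)=(1-e^{-x})^{100}$, so that $1+\gamma^*\approx7.475$.

### A. Guaranteed orthogonalization

For $K=64$, formula (3) gives:

| $L$ | 33 | 17 | 9 | 5 |
|---|---|---|---|---|
| $\Delta_2(64,L)$ | 6.62 | 1.76 | 1.16 | 1.04 |

All four values are below $1+\gamma^*$. For $m=2$, expression (3) decreases in $K$ and equals $(1+\sqrt3)^2\approx7.464$ at $K=6$. Two users are therefore always orthogonalized if $K\ge6$ is even and $L\le K/2+1$.

For more users, $\nu\approx1.06\,K/(L-1)$ when $L$ is large. Prop. 5 gives $13\le N^*(2048,145)\le16$ and $32\le N^*(1024,33)\le34$.

### B. The probability of no orthogonalization

In the exponential model, (7) gives $P_{\rm NE}=K^{-E+o(1)}$ with the following values of $E$:

| $r$ | at most 0.365 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| $E$ | 13.9 | 14.7 | 20.5 | 58.9 |

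## VII. Conclusion

Whether energy efficient users separate on every channel realization is decided by the length of the impulse response relative to the number of carriers. We found the exact two-user threshold when $L-1$ divides $K\ge3$, and the largest admissible number of users up to an additive constant. Under Rayleigh fading, a fixed bounded delay profile never lowers the decay exponent of the failure probability. For large $\gamma^*$, however, a sparse profile can be much worse than independent carriers.

We have not treated guard bands or the critical value $t=t_{\max}$. We also do not know whether the flat profile is the worst one, at every $K$, for moderate $\gamma^*$.

## Appendix

### A. Proof of Proposition 2

*Part 1.* In an orthogonal Nash equilibrium, every occupied carrier has received power $\gamma^*\sigma^2$. Each user's effective gain on any carrier $k$ is therefore at least $g_n^k/(\sigma^2(1+\gamma^*))$. If $k$ is $(1+\gamma^*)$-dominant for both users, Prop. 1 puts both on $k$, which is a contradiction.

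Conversely, suppose there is no such carrier, and let $k$ be a best carrier of user 1. If $k$ is not $(1+\gamma^*)$-dominant for user 2, put user 1 on $k$ and user 2 on his best other carrier, both with SINR $\gamma^*$. This is an equilibrium by Prop. 1. Otherwise, $k$ is best for user 2 and is not $(1+\gamma^*)$-dominant for user 1, and we exchange the roles.

*Part 2.* Call $\sigma^2f(\gamma_1^j)/p_1^j$ the leader's *yield* on a carrier $j$ where he is active. His utility is $R_1/\sigma^2$ times a weighted mean of his yields. Let $k$ be a best carrier of the leader, and put

$$y=\frac{g_1^kp_1^k}{\sigma^2},\qquad r=\frac{g_2^k}{\max_{j\ne k}g_2^j}.$$

Suppose $r\le1+\gamma^*$. The leader can use $k$ alone with $y=\gamma^*$, and the follower then has a best response that avoids $k$. This gives the leader his largest possible utility, so an orthogonal equilibrium exists. The dominance condition also fails, as required.

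Now suppose $r>1+\gamma^*$. The yields satisfy three bounds.

- On a carrier $j\ne k$, the yield is at most $U=\eta(\gamma^*)\max_{j\ne k}g_1^j$.
- On $k$ with $y\ge r-1$, it is at most $W=\eta(r-1)g_1^k$, where $\eta(\infty)=0$.
- On $k$ with $y<r-1$, the follower necessarily joins $k$, with received power $\gamma^*\sigma^2(1+y)$. The yield is then at most $vg_1^k$.

Let the follower avoid $k$ whenever he is indifferent. Then each of $U$ and $W$, if positive, is attained by an orthogonal outcome. So an orthogonal equilibrium exists if $\max\{U,W\}\ge vg_1^k$.

If $\max\{U,W\}<vg_1^k$, no orthogonal equilibrium exists. An orthogonal outcome yields at most $\max\{U,W\}$, while the leader can secure a yield arbitrarily close to $vg_1^k$, or more, by using $k$ alone.

Finally, $U<vg_1^k$ says that $k$ is $t_1$-dominant for user 1, and $W<vg_1^k$ says that $r>t_2$. ∎

### B. Proof of Proposition 3

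*Part 1.* Suppose $\Delta_N\le1+\gamma^*$. The greedy allocation gives user $n$ a carrier of gain

$$G\ge g_n^{(N)}\ge\frac{g_n^{(1)}}{\Delta_N}\ge\frac{g_n^{(1)}}{1+\gamma^*}.$$

On a carrier held by another user, his effective gain is at most $g_n^{(1)}/(\sigma^2(1+\gamma^*))\le G/\sigma^2$. A carrier that is free at the end was free at his turn, so its gain is at most $G$. By Prop. 1, the allocation is an equilibrium. His utility is a fraction $G/g_n^{(1)}\ge1/\Delta_N$ of what he would have alone.

Suppose instead that $\Delta_N>1+\gamma^*$. Take a channel with $g^{(1)}>(1+\gamma^*)g^{(N)}$. Let $k$ be its best carrier and $J$ a set of its $N-1$ best carriers. If all users have channels close enough to this one, then $g_n^k>(1+\gamma^*)g_n^j$ for all $n$ and all $j\notin J$.

In an orthogonal equilibrium, some user $n$ is active on a carrier $j\notin J$. His effective gain on $k$ is at least $g_n^k/(\sigma^2(1+\gamma^*))>g_n^j/\sigma^2$. This contradicts Prop. 1.

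*Part 2.* Call a history *clean* if the users who have moved occupy one carrier each, all different, with received power $\gamma^*\sigma^2$. We show by backward induction that play is greedy after every clean history.

Let $G$ be the largest gain of the next user $n$ on a free carrier. Then $G>g_n^{(1)}/(1+\gamma^*)$. Whatever the later users do, his effective gain is at most $G/\sigma^2$ on that carrier and strictly less than $G/\sigma^2$ on every other one. His utility is therefore at most $R_n\eta(\gamma^*)G/\sigma^2$, and only the greedy move can give equality.

That move leaves a clean history. By induction nobody then joins his carrier, so it does give equality. ∎

### C. Proof of Proposition 4

Let $d=L-1$, and let $\mathcal V$ be the complex span of the functions $e^{ij\theta/2}$ with $j=-d,-d+2,\dots,d$. Channels correspond to the nonzero functions

$$F(\theta)=e^{id\theta/2}\sum_lh_le^{-il\theta}\in\mathcal V,\qquad g^k=|F(2\pi k/K)|^2.$$

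The space $\mathcal V$ is invariant under translation and conjugation, and $|F|$ has period $2\pi$. So we must maximize $|F(0)|$ subject to $|F(2\pi k/K)|\le1$ for $k\not\equiv0$.

*Upper bound.* The function $D(\theta)=\sin(d\theta/2)\cot(\theta/2)$ belongs to $\mathcal V$. It equals $d$ at $0$, and it vanishes at $\theta_j=2\pi j/d$ when $d\nmid j$. A member of $\mathcal V$ that vanishes at $\theta_0,\dots,\theta_{d-1}$ is a multiple of $\sin(d\theta/2)$. Hence, for some constant $C$,

$$F(\theta)=\sin\frac{d\theta}2\Big[C+\frac1d\sum_{j=0}^{d-1}(-1)^jF(\theta_j)\cot\frac{\theta-\theta_j}2\Big].$$

Put $\phi=2\pi/K$, so that $d\phi/2=\pi/m$. Adding the values at $\phi$ and $-\phi$ eliminates $C$ and gives

$$\frac{d\,[F(\phi)+F(-\phi)]}{\sin(\pi/m)}=\sum_{j=0}^{d-1}(-1)^jw_jF(\theta_j),\qquad w_j=\frac{2\sin\phi}{\cos\theta_j-\cos\phi}.\tag{8}$$

Since $K\ge3$ and $m\ge2$, we have $w_0=2\cot(\pi/K)>0$ and $w_j<0$ for $1\le j<d$. Applying (8) to $\cos(d\theta/2)$ shows that

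$$\sum_{j\ge1}|w_j|=w_0-2d\cot\frac\pi m.$$

The points $\pm\phi$ and $\theta_j=2\pi jm/K$, for $1\le j<d$, are all nonzero carrier frequencies. Thus (8) yields

$$w_0|F(0)|\le\frac{2d}{\sin(\pi/m)}+w_0-2d\cot\frac\pi m=w_0+2d\tan\frac\pi{2m}.$$

Dividing by $w_0$ gives $|F(0)|\le1+cd$, where $c=\tan\frac\pi K\tan\frac\pi{2m}$.

*Attainment.* Take $F(\theta)=\cos(d\theta/2)+cD(\theta)$, so that $F(0)=1+cd$. For $1\le k<K$, let $\psi$ be the distance from $\pi k/m$ to $\pi\mathbb Z$. Since $|\cot(\pi k/K)|\le\cot(\pi/K)$,

$$|F(2\pi k/K)|\le\cos\psi+\tan\frac\pi{2m}\sin\psi=\frac{\cos\big(\psi-\frac\pi{2m}\big)}{\cos\frac\pi{2m}}.$$

This is at most $1$, because $\psi=0$ or $\pi/m\le\psi\le\pi/2$. This proves (3).

The statements about the games follow from Prop. 2. For necessity, give both users the extremal channel. ∎

### D. Proof of Proposition 5

We keep $d$ and $\mathcal V$ as above, and write $T_d$ for the Chebyshev polynomial of degree $d$. We use two published inequalities.

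- *Remez* [9, Thm. 1.2]. Let a complex polynomial of degree at most $d$ have modulus at most $1$ on a subset of the unit circle of measure at least $2\pi-s$, where $0<s<2\pi$. Then its modulus is at most $T_d(\sec(s/4))$ on the whole circle.
- *Bernstein–Szegő* [10, Sec. 5.1]. A real trigonometric polynomial $G$ of degree at most $d$ satisfies $G'^2+d^2G^2\le d^2\max G^2$.

For $0\le x<K$, put $y(x)=d\operatorname{arccosh}\sec\frac{\pi x}{2K}$, and let $\delta=\pi d/(2K)$. Then

$$T_d\Big(\sec\frac{\pi x}{2K}\Big)=\cosh y(x),\qquad\cosh y(\nu)=\tau,\qquad y'(x)=\delta\sec\frac{\pi x}{2K}\ge\delta.$$

*Lower bound.* Let $2\le N\le\nu+1-\tau$, which implies $N<K$. Suppose that $\Delta_N>\tau^2$. After scaling, some $F\in\mathcal V$ is real and larger than $\tau$ at one carrier frequency, while $|F|\le1$ at $K-N+1$ carrier frequencies. Replace $F$ by its real part, which keeps both properties. Let $A=\max|F|>\tau$.

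Apply the Bernstein–Szegő inequality to $F(2\theta)$. It shows that $\arcsin(|F|/A)$ is Lipschitz with constant $d/2$.

The closed arcs of half-length $\pi/K$ around those $K-N+1$ frequencies have total measure $2\pi-2\pi(N-1)/K$. By the Remez inequality, they contain a point where $|F|/A\ge\operatorname{sech}y(N-1)$. Comparing this point with the center of its arc gives

$$\arcsin\operatorname{sech}y(N-1)\le\arcsin\frac1A+\delta<\arcsin\frac1\tau+\delta.\tag{9}$$

On the other hand, $y(\nu)-y(N-1)\ge\delta(\nu-N+1)\ge\delta\tau$. The derivative of $u\mapsto\arcsin\operatorname{sech}u$ is $-\operatorname{sech}u$, which is at most $-1/\tau$ on $(0,y(\nu)]$. Therefore

$$\arcsin\operatorname{sech}y(N-1)\ge\arcsin\frac1\tau+\delta,$$

contradicting (9). Since $N^*\ge1$ in any case, we obtain $N^*\ge\lfloor\nu+1-\tau\rfloor>\nu-\tau$.

*Upper bound.* Let $N$ be the smallest even integer greater than $\nu$. Then $N\le\nu+2$, so it suffices to show that $N^*<N$. This is clear if $N>K$. Otherwise, choose $x\in(\nu,N)$ and take Dolph's pattern

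$$F(\theta)=T_d\Big(\sec\frac{\pi x}{2K}\,\cos\frac\theta2\Big)\in\mathcal V.$$

We have $F(0)=\cosh y(x)>\tau$, and $|F(2\pi k/K)|\le1$ for $x/2\le|k|\le K/2$. Since $N$ is even, at most $N-1$ integers satisfy $|k|<x/2$. Hence $\Delta_N>\tau^2$. ∎

### E. Proof of Proposition 6

In this proof and the following ones, $\tau=\sqrt t$. Let $\|\cdot\|$ be the norm of $L^2(S\,dx)$, and put

$$v_j(\varphi)=\int_0^1\varphi\chi_jS,\qquad V(b)=\Big\|\sum_jb_j\chi_j\Big\|^2,\qquad|b|'=\sum_{j\ne0}|b_j|.$$

Call $\varphi\in L^2(S\,dx)$ *$\tau$-admissible* if $v_0(\varphi)=\tau$ and $|v_j(\varphi)|\le1$ for all $j\ne0$.

**Lemma 1.** *$\Psi(\tau^2)$ is the minimum of $\|\varphi\|^2$ over the $\tau$-admissible functions. It is infinite if there are none.*

*Proof.* If $\varphi$ is admissible and $b_0=1$, then

$$\tau-|b|'\le\Big|\sum_jb_jv_j(\varphi)\Big|\le\|\varphi\|\sqrt{V(b)}.$$

Thus $\Psi(\tau^2)\le\|\varphi\|^2$.

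Conversely, let $\Psi(\tau^2)=c^2<\infty$ and fix $J$. Consider the following two compact convex subsets of $\mathbb C^{2J+1}$:

$$\{(v_j(\varphi))_{|j|\le J}:\|\varphi\|\le c\},\qquad\{w:w_0=\tau,\ |w_j|\le1\text{ for }j\ne0\}.$$

If they were disjoint, separation would give $b$ with $c\sqrt{V(b)}<\tau\operatorname{Re}b_0-|b|'$. Then $b_0\ne0$, and $b/b_0$ would contradict (6). So the two sets meet for every $J$. Weak compactness of the ball $\|\varphi\|\le c$ now gives an admissible function in that ball. ∎

**Lemma 2.** *Let $S\le\Lambda$, $K\ge4$ and $0<\varepsilon<1/2$. Put $M=\max_{k\ne0}|z^k|$. For every $a>0$,*

$$\mathbb P(M^2\le a)\le\exp\Big(-\Big\lfloor\frac{\varepsilon K}{2\Lambda}\Big\rfloor e^{-a/(1-\varepsilon)}\Big).$$

*Proof.* The covariance matrix $\Sigma$ of $z$ has unit diagonal and eigenvalues $K\lambda_l\le\Lambda$. Let $I$ be a set of at most $\varepsilon K/(2\Lambda)$ carriers. The covariance of $\mathbb E[z\mid z^j,\,j\in I]$ is dominated by $\Sigma$ and has rank at most $|I|$. Its trace is therefore at most $\varepsilon K/2$, so at most $K/2$ of its diagonal entries exceed $\varepsilon$. Hence some $z^k$ with $k\ne0$ has conditional variance at least $1-\varepsilon$. Necessarily $k\notin I$.

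Starting from $I=\emptyset$, select $\lfloor\varepsilon K/(2\Lambda)\rfloor$ carriers in this way, one after another. A circular Gaussian law gives a disc of fixed radius the most mass when the disc is centered at its mean. So, given the earlier selected coordinates, each one satisfies $|z^k|^2\le a$ with probability at most $1-e^{-a/(1-\varepsilon)}$. Multiplying these bounds proves the lemma. ∎

We now prove the proposition.

*Upper bound.* Fix $b$ with $b_0=1$ and $|b|'<\tau$, and let $K$ exceed $|j|$ for every $j$ in its support. If carrier $0$ is $t$-dominant, then

$$\Big|\sum_jb_jz^j\Big|\ge(\tau-|b|')M.$$

The sum on the left is a centered circular Gaussian variable. Its variance is $V_K=\sum_l\lambda_l|\sum_jb_j\chi_j(l/K)|^2$, which tends to $V(b)>0$. With $a=(1-2\varepsilon)\log K$, we obtain

$$Q_K(t)\le\mathbb P(M^2\le a)+\exp\big(-(\tau-|b|')^2a/V_K\big).$$

By Lemma 2, the first term decays faster than every power of $K$. Let $K\to\infty$ and then $\varepsilon\to0$, and optimize over $b$. This gives $\limsup\log Q_K(t)/\log K\le-\Psi(t)$, which also settles the case $t>t_{\max}$.

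*Lower bound.* Let $t<t_{\max}$, and fix $\tau'$ with $\tau<\tau'<\sqrt{t_{\max}}$. By Lemma 1, there is a $\tau'$-admissible $\varphi$ with $\|\varphi\|^2=\Psi(\tau'^2)$. Choose $\varepsilon>0$ with $\tau'-2\varepsilon>\tau(1+2\varepsilon)$. Index the carriers by $-K/2<k\le K/2$, and put

$$a_l=\int_{l/K}^{(l+1)/K}\varphi S,\qquad w_k=\sum_la_le^{-2\pi ikl/K}.$$

By the Cauchy–Schwarz inequality, $\sum_l|a_l|^2/\lambda_l\le\|\varphi\|^2$. Here taps with $\lambda_l=0$ have $a_l=0$ and are omitted.

For each fixed $k$, we have $w_k\to v_k(\varphi)$ as $K\to\infty$. By Parseval's identity and the boundedness of $S$,

$$\sum_k|w_k|^2=K\sum_l|a_l|^2\le\int_0^1|\varphi S|^2=\sum_{k\in\mathbb Z}|v_k(\varphi)|^2<\infty.$$

Choose $J$ with $\sum_{|k|>J}|v_k(\varphi)|^2<\varepsilon^2$. These two facts imply that, for large $K$,

$$|w_0|\ge\tau'-\varepsilon,\qquad|w_k|\le1+\varepsilon\ \ (0<|k|\le J),\qquad|w_k|\le\varepsilon\ \ (|k|>J).$$

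Put $\ell=\sqrt{\log K}$. Let $\mathcal E$ be the set of tap vectors for which $|z^k|\le\varepsilon\ell$ when $|k|\le J$, and $|z^k|\le(1+\varepsilon)\ell$ for all $k$. A union bound gives $\mathbb P(\mathcal E)\to1$.

On the shifted set $\mathcal E+\ell a$, we have $|z^0|\ge(\tau'-2\varepsilon)\ell$ and $M\le(1+2\varepsilon)\ell$. Carrier $0$ is therefore $t$-dominant there. Since $\mathcal E=-\mathcal E$, shifting the Gaussian density gives

$$Q_K(t)\ge e^{-\ell^2\sum_l|a_l|^2/\lambda_l}\;\mathbb E\Big[\mathbf 1_{\mathcal E}\cosh\Big(2\ell\operatorname{Re}\sum_l\frac{\bar a_lh_l}{\lambda_l}\Big)\Big]\ge K^{-\Psi(\tau'^2)}\,\mathbb P(\mathcal E).$$

By (6), the function $s\mapsto\sqrt{\Psi(s^2)}$ is convex. It is finite on $(0,\sqrt{t_{\max}})$, and hence continuous there. Letting $\tau'\downarrow\tau$ gives the matching lower bound. The formulas for the two games follow from (4). ∎

### F. Proof of Proposition 7

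The sequence with $b_j=0$ for all $j\ne0$ gives $\Psi(t)\ge t$. By the equality case of the Cauchy–Schwarz inequality, the only $\varphi$ with $v_0(\varphi)=\tau$ and $\|\varphi\|=\tau$ is the constant $\tau$. This constant is admissible exactly when $\tau|\rho_j|\le1$ for all $j\ne0$. Lemma 1 gives the criterion for equality.

The exponential model has the bounded density $S=(1-r^2)/|1-r\chi_1|^2$. If $r\tau\le1$, then (7) follows from the criterion. Otherwise, put

$$c=\frac{r\tau-1}{1-r^2},\qquad\alpha=\tau+2cr,\qquad\varphi=\alpha-c(\chi_1+\chi_{-1}).$$

Then $v_0(\varphi)=\tau$ and $v_j(\varphi)=r^{|j|-1}$ for $j\ne0$. So $\varphi$ is admissible, and

$$\|\varphi\|^2=\alpha\tau-2c=t+2c(r\tau-1).$$

The sequence with $b_0=1$, $b_{\pm1}=-c/\alpha$ and all other entries zero gives the same value in (6). This proves (7). ∎

### G. Proof of Proposition 8

*Part 1.* We have $\log(1+t/j)\ge t/(j+t)$ and $\sum_{j=1}^{K-1}\frac1{j+t}\ge\log\frac{K+t}{1+t}$. Since $K\ge16t^2$, formula (5) gives

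$$Q_K^{\rm iid}(t)\le\Big(\frac{1+t}{K+t}\Big)^t\le(8t)^{-t}.$$

*Part 2.* By Singer's theorem [13], there is a set $\mathcal D$ of $q+1$ residues modulo $K$ such that each nonzero residue is a difference of two elements of $\mathcal D$ in exactly one way. Put $\lambda_l=1/(q+1)$ for $l\in\mathcal D$.

Then $z^k=\langle\xi,u_k\rangle$, where $\xi$ is a standard circular Gaussian vector in $\mathbb C^{q+1}$ and the $u_k$ are unit vectors. For $j\ne k$, the difference property gives

$$|\langle u_j,u_k\rangle|^2=\frac{\big|\sum_{l\in\mathcal D}e^{2\pi i(j-k)l/K}\big|^2}{(q+1)^2}=\frac q{(q+1)^2}<\frac1{4t}.$$

This number is also the correlation coefficient of $g^j$ and $g^k$.

Write $\xi=z^0u_0+\sqrt X\,\omega$. Here $X$ is a sum of $q$ independent unit exponential variables, $\omega$ is uniform on the unit sphere of $u_0^\perp$, and $z^0,X,\omega$ are independent. Put $\beta=\log(2K)/(q-1)$. For each $k$,

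$$\mathbb P\big(|\langle\omega,u_k\rangle|^2>\beta\big)\le(1-\beta)_+^{q-1}\le\frac1{2K}.$$

So, with probability at least $1/2$, we have $|\langle\omega,u_k\rangle|^2\le\beta$ for all $k$. Independently of this event,

$$\mathbb P\big(|z^0|^2>4t\beta X\big)=(1+4t\beta)^{-q}\ge\big(1+2\log(2K)\big)^{-8t}.$$

When both events occur, every $k\ne0$ satisfies

$$|z^k|\le\frac{|z^0|}{2\tau}+\sqrt{\beta X}<\frac{|z^0|}{\tau}.$$

Carrier $0$ is then $t$-dominant, which proves part 2.

*Part 3.* Put $\kappa=Kt/(K+t-1)$. Since $(K-2)(t-2)\ge2$, we have $\kappa\ge2$. By Parseval's identity, $t$-dominance of carrier $0$ implies

$$\Big|\sum_lh_l\Big|^2>\kappa\sum_l|h_l|^2.$$

Write $h_l=\sqrt{\lambda_l}\,\xi_l$, with $\xi$ standard in $\mathbb C^K$. The inequality becomes $\xi^*A\xi>0$, where $A=uu^{\mathsf T}-\kappa\operatorname{diag}(\lambda)$ and $u_l=\sqrt{\lambda_l}$.

The matrix $A$ has at most one positive eigenvalue. If it has none, then $Q_K(t)=0$. Otherwise, let $\mu$ be that eigenvalue, and let the others be $-\mu_i\le0$. Diagonalizing $A$ gives

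$$Q_K(t)\le\mathbb P(\xi^*A\xi>0)=\prod_{i=1}^{K-1}\frac\mu{\mu+\mu_i}=\frac{\mu^{K-1}}{P'(\mu)},$$

where

$$P(x)=\det(xI-A)=\Big(1-\sum_l\frac{\lambda_l}{x+\kappa\lambda_l}\Big)\prod_l(x+\kappa\lambda_l).$$

Set $x_l=\kappa\lambda_l/(\mu+\kappa\lambda_l)\in[0,1)$. The equation $P(\mu)=0$ says that $\sum_lx_l=\kappa$. Differentiating $P$ and applying the weighted arithmetic–geometric mean inequality, we obtain

$$\frac{\mu^{K-1}}{P'(\mu)}=\frac{\prod_l(1-x_l)}{\sum_l(x_l/\kappa)(1-x_l)}\le\prod_l(1-x_l)^{1-x_l/\kappa}.$$

The function $(1-x/\kappa)\log(1-x)$ has second derivative $(2-\kappa-x)/(\kappa(1-x)^2)$, which is nonpositive on $[0,1)$. Jensen's inequality therefore gives

$$Q_K(t)\le\Big(1-\frac\kappa K\Big)^{K-1}=\Big(1+\frac t{K-1}\Big)^{-(K-1)}\le2^{-t}.$$

The last step uses $t\le K-1$ and the inequality $1+x\ge2^x$ on $[0,1]$. ∎
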